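# A Short Proof of *l*-Dichotomy for R-suppression under the Equal-Likelihood Convention

Claude

*Autonomous unpublished manuscript*

## Abstract

R-suppression, due to Xu, Wang, Fu and Wong, deletes records from a skewed table to hide its most frequent sensitive value. Their main theorem bounds by $1/l$ the adversary's posterior probability of identifying that value. Their proof adopts the convention that all possible outputs are equally likely, both overall and given the published rank of the hidden value, and it reconstructs an input for every output and every rank. We prove the same theorem under the same convention from one particular table and one application of the law of total probability. We also give a coupling proof of their optimality theorem.

The convention cannot be dropped. If the posterior is computed from a prior on inputs, the bound fails on tables of 15 records for every prior of full support. For priors invariant under renaming the sensitive values, a variant of the algorithm restores it.

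## 1 Introduction

The *l*-diversity principle [2], in the form used in [3], lets no sensitive value fill more than a fraction $1/l$ of an anonymity group. A table can be divided into such groups only if it obeys this limit as a whole, in which case it is *l-eligible*. Xu et al. [1] study tables that are not. They observe that deleting as few records as possible betrays the dominant value, which remains at the top of the published table. Their R-suppression therefore moves this value to a random rank first, and restores eligibility afterwards.

### 1.1 Motivations

The main theorem of [1] (Theorem 3, restated there as Theorem 5) says that R-suppression achieves *l-dichotomy*: the output is *l*-eligible, and no value is the dominant one with posterior probability above $1/l$.

The original proof reduces this, by Bayes' rule and the equal-likelihood convention, to a reconstruction problem. For an arbitrary output and an arbitrary rank, it builds an input, shows from the two stopping conditions that the intended value is dominant, and replays both steps of the algorithm.

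The general reconstruction can be avoided. If all outputs are equally likely, it is enough to compute the probability of one of them, and we are free to choose the easiest.

### 1.2 Contributions

- We prove the main theorem of [1] for all parameters, under the convention of [1] (Section 3). The argument needs no lemma, and its privacy part uses neither stopping condition.
- We prove that R-suppression has the least expected suppression in the R\*-suppression family of [1] (Section 4).
- We determine the role of the convention (Section 5). As a claim about the posterior induced by an arbitrary prior on inputs, the theorem is false. A modified algorithm satisfies it for all symmetric priors and is optimal among suppression algorithms that do so.

The proof of the main theorem uses nothing from Sections 4 and 5.

### 1.3 Related Work

The problem, R-suppression, the convention and the statements of Theorems 1 and 2 come from [1], whose proofs are the only earlier ones we know. Our tables $B_i$ are a special case of the reconstruction in [1]. What is new is that this case suffices. Property 1 below makes precise two observations behind Theorems 1 and 2 of [1].

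Wong et al. [4] introduced attacks that exploit the minimality of an anonymization. Xiao, Tao and Koudas [5] compute the adversary's posterior from a uniform prior on inputs and the algorithm's output probabilities. Section 5 follows their method with general priors. Cormode et al. [6] show that symmetry in an algorithm limits such attacks, and Kifer [7] shows that simple models of the adversary can understate disclosure. The coupling in Section 4 is a standard device, and the proof of Theorem 4(a) is the one-time-pad argument of Shannon [8].

## 2 Problem Statement

Fix integers $n$ and $2\le l\le m$. As in [1], a table is represented by the ranked list of its sensitive values with their frequencies. A *base table* is a list
$$T=\{S_1{:}F_1,\dots,S_m{:}F_m\},\qquad F_1\ge\dots\ge F_m\ge1,$$
with $n$ records in total and $F_1>n/l$. Deleting records gives the published table
$$T_P=\{S'_1{:}F'_1,\dots,S'_m{:}F'_m\},\qquad F'_1\ge\dots\ge F'_m.$$
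For any table $w$, we write $|w|$ for its size and $w_i$ for its $i$th largest frequency. The symbol $F_{m+1}$ is undefined in [1], and we set it to 1. Setting it to 0 would change no proof in Sections 3 and 4.

**Adversary Knowledge** The adversary sees $T_P$. The background knowledge $K$ comprises the algorithm, the size $n$ and the fact that $F_1>n/l$. All probabilities are conditional on $K$, which we omit from the notation.

**Definition 1 (*l*-Dichotomy [1])** A release satisfies *l-dichotomy* if it has the following two properties.

- *P-Eligibility*: $F'_1\le |T_P|/l$.
- *S-Ambiguity*: $\Pr(S'_i=S_1\mid T_P)\le1/l$ for every $i$. ■

**Definition 2 (*l*-Candidacy [1])** A table $w$ satisfies *l-candidacy* if $w_l+n-|w|>n/l$. ■

## 3 Randomized Suppression

### 3.1 R-suppression

A *D-step* deletes one record of a most frequent value, taking the last in the current ranking if several are tied. The ranking therefore remains valid after the step.

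> **R-suppression**
>
> **STEP-1.** Draw $h$ uniformly from $\{1,\dots,l\}$, and an integer $F$ uniformly from $[F_{h+1},F_h]$. Cut $S_1$ down to $F$ records and place it at rank $h$, keeping the other values in order.
>
> **STEP-2.** While P-Eligibility or *l*-candidacy fails, perform a D-step. Publish the result.

The algorithm terminates, since the empty table meets both conditions. As STEP-2 keeps the ranking, the event $S'_i=S_1$ is the event $h=i$. Its prior probability is $1/l$ for $i\le l$ and 0 otherwise.

### 3.2 *l*-Dichotomy of R-suppression

A posterior requires a probability model. The following one is specified and used in the proof of Lemma 1 of [1].

**Definition 3 (Equal-Likelihood Convention [1])** Let $\Omega$ be the finite set of possible outputs of R-suppression over all base tables. For $i\le l$, let $\Omega_i\subseteq\Omega$ consist of the outputs possible with $h=i$. The adversary regards $T_P$ as uniform on $\Omega$ and, given $h=i$, as uniform on $\Omega_i$. ■

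**Example 1** Let $n=18$, $m=5$ and $l=3$. Give 14 records to one of $a,b,c$, and one record to each remaining value among $a,b,c,d,e$. Whichever value is dominant, STEP-1 can produce $\{a{:}1,b{:}1,c{:}1,d{:}1,e{:}1\}$. The proof needs only this coincidence. ■

**Theorem 1 (*l*-Dichotomy of R-suppression)** Under the equal-likelihood convention, every output of R-suppression satisfies P-Eligibility and S-Ambiguity. ■

*Proof:* P-Eligibility is part of the stopping rule.

List the sensitive values as $v_1,\dots,v_m$. For $i\le l$, let $B_i$ consist of $n-m+1$ records of $v_i$, followed by one record of each other value in order. This is a base table, because the actual input shows that $n-m+1\ge F_1>n/l$. On $B_i$ the draw $h=i$, $F=1$ is possible, and it gives $\{v_1{:}1,\dots,v_m{:}1\}$ regardless of $i$. Since STEP-2 is deterministic, some output $z$ lies in every $\Omega_i$.

By the law of total probability and $\Omega_i\subseteq\Omega$,
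$$\frac1{|\Omega|}=\Pr(T_P=z)=\frac1l\sum_{i=1}^{l}\frac1{|\Omega_i|}\ \ge\ \frac1{|\Omega|}.$$
Equality forces $\Omega_i=\Omega$ for every $i$, so $T_P$ is independent of $h$. Hence $\Pr(S'_i=S_1\mid T_P)=\Pr(h=i)\le1/l$. □

## 4 Optimality of R-suppression

A member of the *R\*-suppression family* [1] draws a rank $h^*\in\{1,\dots,m\}$ with probabilities $p_1,\dots,p_m\le1/l$. It cuts $S_1$ to a uniform integer level $F^*\in[F_{h^*+1},F_{h^*}]$, and then deletes records by any deterministic rule that achieves *l*-dichotomy. Here the posterior may come from any model that gives probability zero to hypotheses inconsistent with $T_P$ and $K$.

**Property 1**

1. STEP-2 of R-suppression never reduces a value of rank $j\ge l$.
2. Let $d$ be obtained from $u$ by D-steps. If $|w|=|d|$ and $w_i\le u_i$ for all $i$, then $d_1\le w_1$. ■

*Proof:* (1) Just before such a reduction, the first $l$ frequencies of the current table $d$ would be equal, so $d$ would be *l*-eligible. One of them belongs to $S_1$, so $d_l+n-|d|\ge F_1>n/l$. STEP-2 would thus have stopped already.

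(2) For each $i$, either $d_i=u_i$ or $d_i\ge d_1-1$. If $w_1<d_1$, then $w_i\le d_i$ for all $i$, strictly for $i=1$. This contradicts $|w|=|d|$. □

**Theorem 2 (Optimality of R-suppression)** On every base table, the expected number of records deleted by R-suppression is at most that of any member of the R\*-suppression family. ■

*Proof:* We couple the two runs. If $h^*\le l$, take $(h,F)=(h^*,F^*)$. Otherwise choose $h=i\le l$ with probability proportional to $1/l-p_i$, and draw $F$ as in STEP-1. These weights sum to $\Pr(h^*>l)$, so $h$ is uniform. In the second case $F\ge F_{l+1}\ge F^*$, so always $F\ge F^*$.

Let $u$ be the table left by STEP-1 of R-suppression, and let $w$ be the competitor's output. No value has more records in $w$ than in $u$, so $w_i\le u_i$ for all $i$. By S-Ambiguity, a value of some rank $j\ge l$ in $w$ could be $S_1$. This requires $w_j+n-|w|>n/l$, so $w$ satisfies *l*-candidacy.

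Suppose STEP-2 gets as far as a table $d$ with $|d|=|w|$. Property 1 gives $d_1\le w_1$ and $d_l=u_l\ge w_l$. Thus $d$ inherits both stopping conditions from $w$. R-suppression therefore publishes at least $|w|$ records in every coupled run, and taking expectations proves the claim. □

## 5 The Role of the Convention

### 5.1 Consistency

Theorem 1 takes the convention as its hypothesis. Whether some distribution obeys the convention is a separate question, which our short proof does not address. The reconstruction of [1] answers it, and we include that argument for completeness.

Take $w\in\Omega$ and $i\le l$. All frequencies of $w$ are positive, by Property 1(1). Add $n-|w|$ records to the value of rank $i$. Its frequency now exceeds $n/l$ by *l*-candidacy, and no other does by P-Eligibility. On this base table, the draw $h=i$, $F=w_i$ returns $w$. Hence independent uniform choices of $h$ and of $T_P\in\Omega$ obey the convention.

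### 5.2 Priors on Base Tables

The convention prescribes beliefs about outputs directly. An adversary could instead start from a prior on base tables and use the algorithm's actual output probabilities, as in [5]. We call the result the *induced posterior*. Theorem 1 does not extend to it.

**Theorem 3 (Failure for Induced Posteriors)** Let $l=2$, $m=3$ and $n=15$. Suppose the prior gives positive probability to at least one of the frequency vectors $(10,3,2)$, $(9,4,2)$, $(8,5,2)$. Then some output of R-suppression has positive probability and violates S-Ambiguity for the induced posterior. ■

Call a prior *symmetric* if it is invariant under renaming the sensitive values. For such priors the leak can be closed by making the published frequencies independent of $h$. Put $G_i=F_{i+1}$ for $i<l$, and $G_i=F_i$ for $i\ge l$.

> **Shift-suppression**
>
> **STEP-1.** Draw $h$ uniformly from $\{1,\dots,l\}$ and move $S_1$ to rank $h$. For each $i$, cut the value now at rank $i$ down to $G_i$ records.
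>
> **STEP-2.** While P-Eligibility fails, perform a D-step. Publish the result.

The cuts are possible. The value at rank $i$ is $S_{i+1}$, $S_1$ or $S_i$ according as $i<h$, $i=h$ or $i>h$, and in each case it has at least $G_i$ records.

**Theorem 4 (Shift-suppression)** Let S-Ambiguity refer to the induced posterior.

(a) Shift-suppression achieves *l*-dichotomy for every symmetric prior.

(b) If a suppression algorithm, randomized or not, achieves *l*-dichotomy for every symmetric prior, then on every base table it deletes at least as many records as Shift-suppression, with probability one. ■

Theorems 3 and 4 are proved in the Appendix.

## 6 Conclusions

Under the equal-likelihood convention, *l*-dichotomy of R-suppression follows from the existence of one output common to all $l$ ranks. The guarantee depends on that convention and can fail for induced posteriors. When the prior is symmetric, Shift-suppression provides it without the convention.

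## References

[1] Y. Xu, K. Wang, A. W.-C. Fu, and R. C.-W. Wong. Publishing skewed sensitive microdata. SDM 2010.

[2] A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. *l*-Diversity: Privacy beyond *k*-anonymity. ICDE 2006.

[3] X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. VLDB 2006.

[4] R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. VLDB 2007.

[5] X. Xiao, Y. Tao, and N. Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. ACM TODS, 2010. arXiv:1003.5080.

[6] G. Cormode, N. Li, T. Li, and D. Srivastava. Minimizing minimality and maximizing utility: Analyzing method-based attacks on anonymized data. PVLDB 3(1), 1045–1056, 2010.

[7] D. Kifer. Attacks on privacy and deFinetti's theorem. SIGMOD 2009.

[8] C. E. Shannon. Communication theory of secrecy systems. Bell System Technical Journal 28(4), 656–715, 1949.

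## Appendix

**Proof of Theorem 3.** Let $p,q,r$ be the prior probabilities of $(10,3,2)$, $(9,4,2)$, $(8,5,2)$, respectively. Consider outputs with frequencies $(x,y,2)$, where $y\ge3$. By Property 1(1), STEP-2 changes only the first frequency. Such an output therefore comes from a base table with $F_3=2$ and $F_2\ge3$. Since $F_1\ge8$, the three listed vectors are the only possibilities.

For $(x,y,2)$, the stopping conditions read $x\le y+2$ and $x\le5$. When $y\ge3$, they reduce to $x\le5$. On the three listed inputs, $h=1$ thus yields $(\min(F,5),F_2,2)$, while $h=2$ with $F\ge3$ yields $(F_2,F,2)$. Counting the choices of $F$ gives the following probabilities.

| Published frequencies | Given $h=1$ | Given $h=2$ |
|---|---|---|
| $(4,3,2)$ | $p/8$ | $q/3$ |
| $(5,3,2)$ | $3p/4$ | $r/4$ |
| $(5,4,2)$ | $5q/6$ | $r/4$ |

S-Ambiguity would make both values of $h$ have posterior exactly $1/2$ at every output of positive probability. The two entries of each row would then agree. The first row gives $q=3p/8$, and the other two give $r=3p$ and $q=9p/10$. Hence $p=q=r=0$, contrary to the hypothesis. □

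For example, under the uniform prior on base tables we have $p=q=r$. On seeing $(5,4,2)$, the adversary then identifies the first value as $S_1$ with probability $10/13$.

**Proof of Theorem 4.** (a) P-Eligibility is the stopping rule. Condition on the input frequencies and on $h$. By symmetry, the input ranking is a uniform permutation of the values, and it remains uniform when its first entry is moved to position $h$. The published frequencies depend on the input frequencies alone. Hence $T_P$ is independent of $h$, and $\Pr(S'_i=S_1\mid T_P)=\Pr(h=i)\le1/l$.

(b) Let $w$ be an output that the competitor produces from $T$ with positive probability. Take the prior that is uniform on the renamings of $T$. By S-Ambiguity, $w$ is contained in a renaming of $T$ whose first value has rank at least $l$ in $w$. The first $l-1$ values of $w$ then come from those with original frequencies $F_2,\dots,F_m$, so $w_i\le F_{i+1}$ for $i<l$. Also $w_i\le F_i$ for all $i$. Together these give $w_i\le G_i$ for all $i$.

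If STEP-2 of Shift-suppression gets as far as a table $d$ with $|d|=|w|$, Property 1(2) gives $d_1\le w_1\le|d|/l$, and it stops. It therefore publishes at least $|w|$ records. □
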